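# TRUST THE CASH, AUDIT THE TAGS: DELAYED RESOURCE RENEWAL UNDER MISATTRIBUTION

Claude

*Autonomous unpublished manuscript*

## Abstract

In bandits with delayed replenishable knapsacks, each replenishment arrives with a tag naming the decision that earned it. The amount is a fact, because it enters the budget. The tag is only a claim. We ask what false tags cost when the amounts are genuine. With $K$ arms, horizon $T$, delays at most $\bar d$, and at most $L$ false tags, each involving one of $s$ unknown arms, we show that the minimax regret at a constant budget rate is

$$\widetilde\Theta\Big(\min\Big\{T,\ \sqrt{KT}+\bar d+\min\big\{KL,\ K\sqrt{\bar d}+\min\{s\bar d,\sqrt{KL\bar d}\}\big\}\Big\}\Big).$$

Beyond a threshold, misattribution therefore costs only the square root of its volume, whereas ordinary corrupted feedback has a linear cost. Our algorithm orders its pulls so that its own cash flow computes a sketch of the attribution errors. It knows neither $s$ nor $L$ and attains every branch of the rate except $KL$. This exception is unavoidable: a learner whose regret under honest tags is much smaller than $K\sqrt{\bar d}$ can be driven to linear regret by about $\sqrt{\bar d}$ false ones.

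## 1 Introduction

Many budgeted systems are refinanced by their own decisions. Bandits with Knapsacks (Badanidiyuru et al., 2018) was extended to such systems by Kumar & Kleinberg (2022) and Bernasconi et al. (2023). Anonymous (2026) added a lead time between spending and renewal. In their model, Delayed Replenishable BwK (BwDRK), each payment carries a tag identifying the pull that generated it. They list anonymous attribution as lying outside their theory.

The two parts of a payment deserve different levels of trust. An advertiser knows how much revenue reached its account, but a report decides which campaign gets the credit. That report may be mistaken, or supplied by a party that wants the credit. Misattribution is thus a special kind of corrupted feedback. It can move money between recent decisions, but it cannot change how much arrives or when.

There are two familiar responses. The first treats false tags as corrupted observations and widens the confidence intervals. This costs order $KL$ for $L$ false tags and requires knowing $L$ (cf. Bogunovic et al., 2021; He et al., 2022). The second discards the tags and plays each arm for a long stretch, which costs order $K\bar d$ (Pike-Burke et al., 2018).

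Using the cash to check the tags is polynomially better than both. For $K=\bar d=L=n$ and $T=n^2$, both costs above are linear in $T$, while our algorithm has regret $\widetilde O(\sqrt{KT})$. In general its regret is at most

$$\widetilde O\Big(\sqrt{K\big(T+(K+L)\bar d\big)}+\bar d\Big).$$

In this bound, a false tag has the same effect as extending the horizon by one lead time.

**Contributions.**

- We formulate BwDRK with adversarial attribution and give an algorithm whose confidence bounds remain valid whatever the tags say. It adapts to the number of false tags and to the number of arms involved.
- We prove matching lower bounds up to logarithmic factors. They use one resource, a known delay law common to all arms, and an adversary that only exchanges tags between pending payments.
- We determine the price of distrust. A learner that withstands one unreliable arm must pay about $K\sqrt{\bar d}$ on some instance where every tag is correct.

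Appendix A contains the proofs and Appendix B discusses related work.

## 2 Model and Benchmark

The physical model is that of Anonymous (2026). The action set $\mathcal A$ has $K\ge2$ arms. One is a null arm $a_0$ that earns, consumes and returns nothing, and the others are *productive*. There are $d$ resources with initial budgets $\rho_jT$, where $\rho_j\in(0,1]$. Write $\rho:=\min_j\rho_j$.

Pulling a productive arm $a_t$ in round $t$ draws a fresh outcome $(R_t,\mathbf C_t,\mathbf G_t,E_t)$ from an unknown law $P_{a_t}$. The reward $R_t\in[0,1]$ and the consumption $\mathbf C_t\in[0,1]^d$ are observed at once. The *payment* $\mathbf G_t\in[0,1]^d$ arrives at the end of round $t+E_t$, where $E_t\in\{0,\dots,\bar d\}$ and $\bar d\ge1$ is known. The four components may be dependent. The budget at the start of round $t$ is

$$B_{j,t}=\rho_jT-\sum_{u<t}C_{j,u}+\sum_{u<t}G_{j,u}\,\mathbb I\{u+E_u<t\}.$$

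A productive pull requires $B_{j,t}\ge1$ for all $j$.

**Attribution.** The learner sees the true amount of each arriving payment, including zero amounts. A payment arriving in round $u$ carries either no tag or a tag in $\{u-\bar d,\dots,u\}$. A missing or incorrect tag is called *false*. Tags are chosen by a possibly randomized *attribution rule*. The rule knows the instance, the learner, and everything drawn so far, including payments still in flight.

**Assumption 2.1 ($(s,L)$-corrupt attribution).** There is a set $S$ of at most $s$ productive arms, fixed before play, such that on every run:

1. at most $L$ tags are false;
2. for each false tag, the true source or the claimed source is a pull of an arm in $S$.

An arm in $S$ may take credit from, or give credit to, every other arm. A single such arm can therefore bias the statistics of all arms. Setting $s=K-1$ removes the second restriction, and setting $L=T$ removes the first. The original BwDRK model is $L=0$.

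**Benchmark.** Let $\bar r,\bar{\mathbf c},\bar{\mathbf g}$ be the mean reward, consumption and payment, extended linearly to the simplex $\Delta(\mathcal A)$. Put $v_j(x):=\bar c_j(x)-\bar g_j(x)-\rho_j$ and

$$\mathrm{OPT}:=\max\{\bar r(x):x\in\Delta(\mathcal A),\ v_j(x)\le0\ \ \forall j\}.$$

**Definition 2.2 (LP regret).** $\mathrm{Reg}:=T\cdot\mathrm{OPT}-\mathbb E\sum_{t\le T}R_t$.

This is the full instantaneous-renewal benchmark, with no reserve subtracted. Throughout, $\Lambda:=\ln(2dKT)$, and $\kappa$ is a universal constant that may change between occurrences.

## 3 Read-and-Audit Algorithm

The algorithm works in epochs and keeps a polytope $\mathcal X$ of plausible mixtures. In each epoch it chooses how often to pull each arm, reads what the tags claim, and corrects the claims using cash totals. A suspicion level $q$ doubles whenever the audit is inconclusive.

### 3.1 Penalized objective and design

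Define

$$V(x):=\max_j[v_j(x)]_+,\qquad F(x):=\bar r(x)-\tfrac2\rho V(x),\qquad \mathrm{gap}(x):=\mathrm{OPT}-F(x).$$

An epoch has parameters $2\le q\le W$, both powers of two, and size $N:=W\bar d\ge K$. Its design and pull counts are

$$x\in\arg\max_{y\in\mathcal X}\sum_a\ln\big(1+Ny(a)\big),\qquad n_a:=\lceil Nx(a)\rceil+1. \tag{1}$$

Thus $\sum_an_a\le3N$. The epoch estimates the vectors $\mu_a:=n_a\bar{\mathbf g}(a)$. Its tolerances are

$$\omega:=21\sqrt{\bar d}+\frac{q\bar d}{K},\qquad \varepsilon:=\frac{11}{\rho}\Big(\sqrt{\frac KN}+\frac{K\omega}{N}\Big). \tag{2}$$

### 3.2 Protocol

Each of the following two passes is repeated $J:=\lceil400\Lambda\rceil$ times with fresh randomness. All reading passes precede all audit passes.

**Reading pass.** Assign the arms independently and uniformly to $q$ groups. For each group, play $a_0$ for $\bar d$ rounds, pull each of its arms $a$ exactly $n_a$ times, and play $a_0$ for another $\bar d$ rounds. Record the total of the payments tagged to the $n_a$ pulls of each arm.

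Let $\tilde\mu_a$ be the coordinatewise median of these $J$ totals. Let $\hat r(a)$ and $\hat{\mathbf c}(a)$ be the empirical means over the same $Jn_a$ pulls.

**Audit pass.** There are $W$ windows, arranged in fixed pairs, and $i'$ denotes the partner of window $i$. Assign each arm $a$ an independent uniform window $h(a)$. Play the windows in order. Window $i$ has three parts:

1. a *front pad* of $\bar d$ independent draws from $x$;
2. a *core* containing $n_a$ pulls of each arm with $h(a)=i$;
3. a *back pad* of $\bar d$ independent draws from $x$.

Let $Y_i$ be the total received during the core and the back pad, ignoring all tags. Compute

$$D_i:=Y_i-\sum_{b:\,h(b)=i}\tilde\mu_b,\qquad Z_a:=\tilde\mu_a+D_{h(a)}-D_{h(a)'}. \tag{3}$$

The epoch is *accepted* if, for every arm $a$ and resource $j$, some number $\hat\mu_{a,j}$ lies within $2\sqrt{n_a}+\omega$ of at least $3J/4$ of the $J$ values of $Z_{a,j}$. In that case, let $\hat F$ be $F$ computed from $\hat r$, $\hat{\mathbf c}$ and $\hat{\mathbf g}(a):=\hat\mu_a/n_a$.

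**Algorithm 1: Read-and-Audit**

1. Set $\mathcal X\leftarrow\Delta(\mathcal A)$ and $q\leftarrow2$. Let $W$ be the least power of two with $W\ge\max\{2,K/\bar d\}$.
2. While the number of rounds played plus $10JW\bar d$ is at most $\rho T$:
   - Compute (1) and run the reading and audit passes.
   - If the epoch is accepted, set $\mathcal X\leftarrow\{y\in\mathcal X:\hat F(y)\ge\max_{\mathcal X}\hat F-2\varepsilon\}$ and $W\leftarrow2W$.
   - Otherwise, set $q\leftarrow2q$ and then $W\leftarrow\max\{W,q\}$.
3. Fix any $y\in\mathcal X$. Sample from $y$ until some budget drops below one, and play $a_0$ from then on.

An epoch lasts at most $10JN$ rounds. Step 2 therefore ends by round $\rho T$, before any shortage is possible.

## 4 Analysis

We first show what the audit certifies and when it succeeds. We then bound the regret, and finally show that each term of the bound is needed.

### 4.1 Soundness and completeness of the audit

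Write $\delta:=e^{-J/128}\le(2dKT)^{-3}$.

**Proposition 4.1 (Soundness).** Condition on everything before the audit passes of an epoch. Whatever the values $\tilde\mu_a$, with probability at least $1-2dK\delta$ the epoch is either rejected or satisfies

$$\|\hat\mu_a-\mu_a\|_\infty\le4\sqrt{n_a}+\omega\qquad\forall a.$$

The claim about arm $a$ cancels in (3), and the errors in all other claims enter with random signs. False tags can spread out the values $Z_a$, but cannot bias them.

**Proposition 4.2 (Completeness).** Under Assumption 2.1, an epoch with

$$q\ge q^\star:=\min\Big\{32s,\ 8\sqrt{KL/\bar d}\Big\}$$

is accepted with probability at least $1-3dK\delta$, conditionally on the earlier epochs.

### 4.2 Regret guarantees

**Theorem 4.3 (Adaptive guarantee).** For every instance and every $(s,L)$-corrupt rule, Algorithm 1 satisfies

$$\mathrm{Reg}\le\frac{\kappa\Lambda^2}{\rho^2}\Big(\sqrt{KT}+\bar d+K\sqrt{\bar d}+\min\big\{s\bar d,\sqrt{KL\bar d}\big\}\Big).$$

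If $L$ is known to be very small, the usual widening of confidence intervals is cheaper than auditing.

**Proposition 4.4 (Known corruption level).** Modify Algorithm 1 by skipping the audit and accepting every epoch with $\hat\mu_a:=\tilde\mu_a$ and $\omega:=2L$. If at most $L$ tags are false, then

$$\mathrm{Reg}\le\kappa\Lambda^2\rho^{-2}\big(\sqrt{KT}+\bar d+KL\big).$$

### 4.3 Lower bounds

In the next two theorems, $d=1$, $\rho=1/4$, $K\ge4$, $\bar d\ge9$ and $L\ge1$. The learner knows all rewards, all consumptions and the delay law. Each productive pull is named by exactly one tag, so the reported ledger is internally consistent. The constants $c>0$ and $k_0$ are universal.

**Theorem 4.5 (Price of distrust).** There is an instance $\nu_0$ with correct tags and the following property. If a learner satisfies

$$\mathrm{Reg}(\nu_0)+\bar d\le cK\min\Big\{L,\sqrt{\bar d/\ln\bar d}\Big\},$$

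then its regret is at least $T/8$ on some instance with a $(1,L)$-corrupt rule.

When $T\ll K\bar d$ and $\bar d\ll K^2$, Proposition 4.4 with $L=0$ gives regret well below $K\sqrt{\bar d}$ under honest tags. Theorem 4.5 shows that every learner achieving this is fragile. The term $K\sqrt{\bar d}$ in Theorem 4.3 thus cannot be removed, even at $L=0$.

**Theorem 4.6 (Price of many unreliable arms).** Let $k_0\le k\le K-2$ be an integer. Every learner has regret at least

$$\frac1{80}\Big\lfloor\min\Big\{T,\ \frac{ck\bar d}{\ln^2\bar d},\ \frac{cKL}{k}\Big\}\Big\rfloor$$

on some instance with a $(k,L)$-corrupt rule.

The last two terms explain the square root. Resolving $k$ unreliable arms from cash totals takes about $k$ lead times. Alternatively, the learner can pull every arm $L/k$ times and exhaust the adversary's false tags. The adversary chooses $k$ to make these two costs equal.

### 4.4 The minimax rate

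Let $\mathcal R(s,L)$ be the infimum over learners of the worst regret over all instances with $\rho_j\equiv1/4$ and all $(s,L)$-corrupt rules. Define

$$\Psi:=\min\Big\{KL,\ K\sqrt{\bar d}+\min\big\{s\bar d,\sqrt{KL\bar d}\big\}\Big\}.$$

**Corollary 4.7.** For all $K\ge4$, $1\le s\le K-1$ and $d,\bar d,L,T\ge1$,

$$\frac{1}{\kappa\ln^2(e\bar d)}\ \le\ \frac{\mathcal R(s,L)}{\min\{T,\sqrt{KT}+\bar d+\Psi\}}\ \le\ \kappa\Lambda^2.$$

For $s=K-1$ and $\bar d\le K^2$, the cost of misattribution has four regimes.

| Number of false tags | Order of $\Psi$ |
|---|---|
| $L\le\sqrt{\bar d}$ | $KL$ |
| $\sqrt{\bar d}\le L\le K$ | $K\sqrt{\bar d}$ |
| $K\le L\le K\bar d$ | $\sqrt{KL\bar d}$ |
| $L\ge K\bar d$ | $K\bar d$ |

On our hard instances, a policy that knows the optimal arm has LP regret $\widetilde O(\sqrt T+\bar d)$. Hence $\Psi$ is a cost of learning and does not come from the optimism of the benchmark.

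## 5 Conclusion

Because replenishment is real money, a learner can check its attribution without outside help. We determined the cost of doing so up to logarithmic factors. That cost matters when lead times are long, namely when $T\lesssim K\bar d^2$. We have not optimized the logarithms or the dependence on $\rho$. The audit relies on delays being stochastic, and an adversary who also controls arrival times is not covered.

## A Omitted Proofs

### A.1 Reading and auditing

In this subsection we fix one resource and omit its index. The factors $dK$ come from union bounds over resources and arms.

In any pass, let $M_a$ be the true total generated by the $n_a$ designated pulls of $a$. It has mean $\mu_a$ and variance at most $n_a/4$, so

$$\Pr\big(|M_a-\mu_a|>2\sqrt{n_a}\big)\le\tfrac1{16}. \tag{4}$$

We repeatedly use the following consequence of Hoeffding's inequality. If $J$ independent events each have probability at least $p+1/16$, then more than $pJ$ of them occur, except with probability $\delta$.

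**Lemma A.1 (Quality of the claims).** Let $L_a$ count the false tags in the epoch's reading passes whose true or claimed source is a pull of $a$, so that $\sum_aL_a\le2L$. With probability at least $1-2dK\delta$:

- (a) $|\tilde\mu_a-\mu_a|\le2\sqrt{n_a}+L_a$ for all $a$;
- (b) if $q\ge32s$, then $|\tilde\mu_a-\mu_a|\le2\sqrt{n_a}$ for all $a\notin S$.

*Proof.* In every pass, the recorded total differs from $M_a$ by at most $L_a$. By (4), except with probability $\delta$, more than half the passes have $|M_a-\mu_a|\le2\sqrt{n_a}$. Taking the median gives (a).

For (b), the true and claimed sources of a payment are at most $\bar d$ rounds apart. If the group of $a$ contains no arm of $S$, the null rounds around the group ensure that no false tag involves these pulls of $a$. The recorded total then equals $M_a$.

With probability at least $1-s/q-1/16\ge7/8$, the group avoids $S$ and $|M_a-\mu_a|\le2\sqrt{n_a}$. These events depend only on the grouping and the true outcomes, so they are independent across passes. More than half of them occur, except with probability $\delta$. ∎

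**Lemma A.2 (Audit identity).** Given the history before the audit, the audit passes produce i.i.d. values of $Z_a$, and

$$Z_a=M_a+\xi_a,\qquad \xi_a:=\sum_{b\ne a}\sigma_b(M_b-\tilde\mu_b)+Q-Q'. \tag{5}$$

All the variables $\sigma_b$, $M_b$, $Q$, $Q'$ are independent. Each $\sigma_b$ equals $+1$ or $-1$ with probability $1/W$ each, and is zero otherwise. The variables $Q$ and $Q'$ have the same law and variance at most $\bar d/2$. In particular, $\xi_a$ is symmetric about zero.

*Proof.* A pull made before window $i$ is paid by the end of the front pad, so it does not enter $Y_i$. Every core pull is paid by the end of the back pad, so it does. The $u$-th front-pad pull enters $Y_i$ exactly when its delay exceeds $\bar d-u$. The $u$-th back-pad pull enters exactly when its delay is at most $\bar d-u$. Neither condition involves the length of the core. Hence

$$Y_i=\sum_{b:\,h(b)=i}M_b+Q_i,$$

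where the $Q_i$ are i.i.d. and independent of $h$ and $(M_b)$. Each $Q_i$ is a sum of $2\bar d$ independent variables in $[0,1]$. Substitute this into (3) with $Q:=Q_{h(a)}$, $Q':=Q_{h(a)'}$ and $\sigma_b:=\mathbb I\{h(b)=h(a)\}-\mathbb I\{h(b)=h(a)'\}$. ∎

*Proof of Proposition 4.1.* By (4) and the symmetry of $\xi_a$,

$$\Pr\big(Z_a>\mu_a+2\sqrt{n_a}\big)\le\tfrac1{16}+\tfrac12.$$

Except with probability $\delta$, fewer than $3J/4$ of the values exceed $\mu_a+2\sqrt{n_a}$. An accepted value $\hat\mu_a>\mu_a+4\sqrt{n_a}+\omega$ would require at least $3J/4$ of them to do so. The lower deviation is handled in the same way. ∎

*Proof of Proposition 4.2.* Condition on reading passes that satisfy Lemma A.1. We can write $\tilde\mu_b-\mu_b=e_b+e_b'$ with $|e_b|\le2\sqrt{n_b}$, in such a way that one of the following holds.

- We have $q\ge32s$, and $e'$ is supported on $S$. Then $\sum_{b\ne a}\sigma_be_b'=0$ with probability at least $1-2s/W\ge15/16$.
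- We have $q^2\ge64KL/\bar d$ and $\|e'\|_1\le2L$. Then $\mathbb E|\sum_{b\ne a}\sigma_be'_b|\le4L/W\le q\bar d/(16K)$.

In both cases, $|\sum_{b\ne a}\sigma_be_b'|\le q\bar d/K$ with probability at least $15/16$.

The remaining part of $\xi_a$ is $\sum_{b\neq a}\sigma_b(M_b-\mu_b-e_b)+Q-Q'$. Its second moment is at most

$$\frac2W\sum_b\Big(\frac{n_b}4+4n_b\Big)+\bar d\ \le\ \frac2W\cdot\frac{17}4\cdot3N+\bar d\ =\ 26.5\,\bar d.$$

Its absolute value is therefore at most $21\sqrt{\bar d}$ with probability at least $15/16$. Together with (4), this gives

$$\Pr\big(|Z_a-\mu_a|\le2\sqrt{n_a}+\omega\big)\ge\tfrac{13}{16}.$$

Except with probability $\delta$, the number $\mu_a$ itself meets the acceptance condition. ∎

### A.2 From certified estimates to regret

**Lemma A.3 (Exact penalty).** The function $\mathrm{gap}$ is convex and vanishes at an LP optimum $x^\star$. For every $x$,

$$\max\{\mathrm{OPT}-\bar r(x),\ V(x)/\rho\}\le\mathrm{gap}(x)\le3/\rho.$$

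*Proof.* The mixture that puts weight $\rho/(\rho+V(x))$ on $x$ and the rest on $a_0$ is feasible. Hence $\bar r(x)\le\mathrm{OPT}\,(1+V(x)/\rho)\le\mathrm{OPT}+V(x)/\rho$, which gives $\mathrm{gap}(x)\ge V(x)/\rho$. The other claims follow from the definition, since $V$ is convex and $0\le V\le1$. ∎

**Lemma A.4 (Design).** Every $y\in\mathcal X$ satisfies $\sum_ay(a)/n_a\le K/N$ and $\sum_ay(a)/\sqrt{n_a}\le\sqrt{K/N}$.

*Proof.* The set $\mathcal X$ is convex because each $\hat F$ is concave. First-order optimality in (1) gives

$$\sum_a\frac{y(a)}{1+Nx(a)}\le\sum_a\frac{x(a)}{1+Nx(a)}\le\frac KN.$$

Now use $n_a\ge1+Nx(a)$ and the Cauchy–Schwarz inequality. ∎

*Proof of Theorem 4.3.* Each epoch doubles $W$ or $q$, and a played epoch has $q\le W\le T$. So at most $2\log_2T$ epochs are played.

*Good event.* By Hoeffding's inequality, each of $\hat r(a)$ and $\hat c_j(a)$ is within $1/\sqrt{n_a}$ of its mean, except with probability $2e^{-2J}$. With probability at least $1-1/T$, these bounds and the conclusions of Propositions 4.1 and 4.2 hold in every epoch. We work on this event.

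The level $q$ doubles only when $q<q^\star$, so always $q\le\bar q:=2+2q^\star$. Put

$$H:=\sqrt{KT}+K\sqrt{\bar d}+\bar q\,\bar d.$$

It suffices to show $\mathrm{Reg}\le\kappa\Lambda^2H/\rho^2$.

*Elimination.* In an accepted epoch, Lemma A.4 gives, for all $y\in\mathcal X$,

$$|\hat F(y)-F(y)|\le\sum_ay(a)\Big[\frac1{\sqrt{n_a}}+\frac2\rho\Big(\frac5{\sqrt{n_a}}+\frac\omega{n_a}\Big)\Big]\le\varepsilon.$$

Thus $x^\star$ is never eliminated, and every survivor has gap at most $4\varepsilon$. We claim that whenever the loop condition is tested,

$$\mathrm{gap}(y)\le\frac{\kappa H}{\rho N}\qquad\forall y\in\mathcal X. \tag{6}$$

After an acceptance, this follows from (2), since the accepted epoch had size $N/2\le T$. Initially, and after a rejection that increases $W$, we have $N\le2H$, so it follows from $\mathrm{gap}\le3/\rho$. Any other rejection changes neither $\mathcal X$ nor $N$. This proves (6).

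Sizes never decrease. When the loop ends, we therefore have $\rho T<10JN(2\log_2T+1)$. By (6), the mixture $y$ of Step 3 satisfies $T\,\mathrm{gap}(y)\le\kappa\Lambda^2H/\rho^2$.

*Average play.* Let $\tau$ be the last round before the permanent switch to $a_0$, or $\tau=T$ if there is no switch. Let $p_t$ be the distribution from which $a_t$ is drawn, which is a point mass for scheduled pulls. Put $\bar p:=\tau^{-1}\sum_{t\le\tau}p_t$. (If $\tau=0$, take $\bar p:=x^\star$.)

Over one epoch, the $p_t$ sum to $4JNx$ plus a nonnegative vector of mass at most $J(4K+2q\bar d)$. Convexity, (6) and the bound for Step 3 give

$$\tau\,\mathrm{gap}(\bar p)\le\Phi:=\kappa\Lambda^2H/\rho^2. \tag{7}$$

*Liquidity.* This step follows the in-flight accounting of Anonymous (2026, Proposition 4.1). Use the filtration that reveals each outcome when it is drawn. By Azuma's inequality, with probability at least $1-1/T$, all partial sums of

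$$R_t-\bar r(p_t)\qquad\text{and}\qquad C_{j,t}-G_{j,t}-\rho_j-v_j(p_t)$$

are at most $\zeta:=\kappa\sqrt{T\Lambda}$ in absolute value. By Lemma A.3 and (7), the total reward is then at least $\tau\,\mathrm{OPT}-\Phi-\zeta$.

If $\tau<T$, some resource $j$ is short in round $\tau+1$. At most $\bar d$ units of it are in flight, so

$$1>B_{j,\tau+1}\ge\rho_j(T-\tau)-\tau v_j(\bar p)-\zeta-\bar d\ge\rho(T-\tau)-\rho\Phi-\zeta-\bar d.$$

Hence $T-\tau\le\Phi+(1+\zeta+\bar d)/\rho$. The realized regret is at most $2\Phi+(1+2\zeta+\bar d)/\rho$, and the two failure events add at most $2$ in expectation. ∎

*Proof of Proposition 4.4.* We may assume $K\le T$, as the bound is otherwise trivial. Lemma A.1(a) gives $\|\hat\mu_a-\mu_a\|_\infty\le2\sqrt{n_a}+\omega$, and $q$ stays equal to $2$. The preceding proof applies with $H:=\sqrt{KT}+KL+2\bar d$. ∎

### A.3 The hard family

Take $d=1$ and $\rho=1/4$. Besides $a_0$, the instance has:

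- a *safe arm* $b$, with $R=C=3/4$ and $G\sim\mathrm{Bernoulli}(1/2)$;
- $K-2$ *candidates* $a$, with $R=C=1$ and $G\sim\mathrm{Bernoulli}(g_a)$, where $g_a\in\{\frac14,\frac12,\frac34\}$.

**Lemma A.5 (Regret counts mistakes).** Suppose either that exactly one candidate $a^\star$ has $g_{a^\star}=3/4$, or that none does and $a^\star:=b$. For any delay law and attribution rule,

$$\mathrm{Reg}\ge\tfrac14\,\mathbb E\,|\{t\le T:a_t\ne a^\star\}|.$$

*Proof.* Feasibility gives $\sum_t(C_t-G_t)\le T/4$. The expected reward is therefore at most $\mathbb E\sum_tu(a_t)$, where $u(a):=\bar r(a)-2v_1(a)$. We have $u(a_0)=1/2$, $u(b)=3/4$, and $u(a)=2g_a-1/2$ for candidates. In both cases $v_1(a^\star)=0$, so $\mathrm{OPT}\ge u(a^\star)$. Every other arm has $u\le u(a^\star)-1/4$. ∎

For $\bar d\ge9$, put $\ell:=\lfloor\bar d/9\rfloor$ and $m:=\lceil\log_2(2\ell^2)\rceil$. All delays are independent of the arms and amounts, with law

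$$f(e)\propto\big((e-\ell)(9\ell-e)\big)^m,\qquad e\in\{\ell,\dots,9\ell\}.$$

For convenience, we also draw an unused delay for each null round. Divide time into blocks of $\ell$ rounds. No payment arrives during its own block. The actions in a block therefore do not depend on the amounts or delays generated in it.

**Lemma A.6 (Pools).** The delays of a block can be generated in two steps. First partition its rounds randomly into *pools*, whose expected number is at most $2m+2$. Then draw independent arrival rounds, identically distributed within each pool.

*Proof.* Let the block be $\{1,\dots,\ell\}$, write $t=\theta\ell$, and let $U:=\{2\ell,\dots,9\ell\}$. For $u\in U$, both $u-t-\ell$ and $9\ell-u+t$ are affine in $\theta$ and nonnegative on $[0,1]$. Each is thus a nonnegative combination of $\theta$ and $1-\theta$. Expanding the product and normalizing gives

$$f(u-t)=\sum_{i=0}^{2m}\alpha_i(t)\,\phi_i(u)\qquad(u\in U),$$

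where $\alpha_i(t)\ge0$ and each $\phi_i$ is a probability distribution on $U$ that does not depend on $t$.

Independently for each $t$, put round $t$ in pool $i$ with probability $\alpha_i(t)$, and draw its arrival from $\phi_i$. With the remaining probability, give it a singleton pool and draw its arrival conditioned to lie outside $U$.

An arrival outside $U$ requires a delay below $2\ell$ or above $8\ell$. There are at most $2\ell$ such values, and each has $f(e)\le(7/16)^mf(5\ell)\le2^{-m}$. So it has probability at most $1/\ell$, and the expected number of these extra pools is at most one. ∎

An attribution rule can sample the pools from their conditional law given the delays. It can then apply the following operation at the end of a block.

**Mixing.** Take a list of $n$ productive pulls from one pool, such that those of arms outside $S$ share the same payment law. Order the list with the pulls of $S$ last. For each position $i$ holding a pull of $S$, in increasing order, exchange the payments assigned to position $i$ and to a uniform position in $\{1,\dots,i\}$. Tag each payment with the pull at its final position.

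**Lemma A.7 (Mixing reveals only the total).** Mixing creates at most two false tags per listed pull of $S$, and each has its true or claimed source in $S$. Given the total amount in the list, the tags of the unit payments form a uniformly random subset of that size. The arrival rounds, indexed by tag, are i.i.d. from the pool's law and independent of the amounts.

*Proof.* Just before step $i$, position $i$ still holds its own payment, which comes from $S$. The other payment moved in that step goes to position $i$, which is a pull of $S$. This proves the first claim. The new tags are admissible, because every arrival in $U$ is at most $9\ell\le\bar d$ rounds after every round of the block.

The pairs (amount, arrival) from outside $S$ are i.i.d., so permuting them uniformly would not change their joint law. Each exchange is a Fisher–Yates step, which extends a uniform permutation of $i-1$ items to one of $i$ items. The final list thus has the law of a uniform permutation of the original list. The remaining claims follow because the original arrivals are i.i.d. and independent of the amounts. ∎

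### A.4 The price of distrust

*Proof of Theorem 4.5.* In $\nu_0$, every candidate has $g_a=1/2$ and all tags are correct. For a candidate $a$, obtain $\nu_a$ by raising $g_a$ to $3/4$ and using the following rule with $S=\{a\}$.

The rule shifts the block grid by a uniform offset in $\{0,\dots,\ell-1\}$. At the end of each block, if $a$ has been pulled at most $L/2$ times so far, it mixes all productive pulls of each pool. Otherwise it leaves the tags correct. By Lemma A.7, this rule is $(1,L)$-corrupt.

*One pool.* Suppose a pool has $n\ge1$ productive pulls, of which $n^{(a)}$ are pulls of $a$. We claim that the laws of its total under $\nu_0$ and $\nu_a$ are within $\kappa n^{(a)}/\sqrt n$ in total variation.

Change one summand at a time. Each change costs at most $\mathrm{TV}(X,X+1)$, where $X$ is the sum of the other $n-1$ summands. At least half of them share a parameter in $\{1/2,3/4\}$, and their sum $X'$ is binomial. Since $X'$ is unimodal,

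$$\mathrm{TV}(X,X+1)\le\mathrm{TV}(X',X'+1)=\max_i\Pr(X'=i)\le\kappa/\sqrt n,$$

which proves the claim.

*Coupling.* Under $\nu_0$, the tagged data of a pool given its total also have the law in Lemma A.7. Couple the runs on $\nu_0$ and $\nu_a$ using the same offset, pools and learner randomness, and couple each pool total optimally. The two views can separate only if some totals differ or if $a$ is pulled more than $L/2$ times. Let $N_a$ be the number of pulls of $a$. The probability of separation satisfies

$$\delta_a\le\kappa\,\mathbb E_0\sum_{\text{pools}}\frac{n^{(a)}}{\sqrt n}+\frac{2\,\mathbb E_0N_a}{L}, \tag{8}$$

where the sum covers the blocks ending by round $T$.

*Summing over candidates.* Let $M:=|\{t\le T:a_t\ne b\}|$. Lemma A.5 gives $\mathbb E_0M\le4\,\mathrm{Reg}(\nu_0)$.

Suppose a pool has $n'$ candidate pulls, $n_0$ null rounds, and $z=n+n_0$ rounds in all. Since $n'\le n\le z$,

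$$\frac{n'}{\sqrt n}=\sqrt n\,\frac{n'}n\le\sqrt z\,\frac{n'+n_0}{z}.$$

Writing $z_t$ for the size of the pool containing round $t$, we obtain

$$\sum_a\sum_{\text{pools}}\frac{n^{(a)}}{\sqrt n}\le\sum_{t\le T}\mathbb I\{a_t\ne b\}\,z_t^{-1/2}.$$

Here we extend the last block past $T$ with unused delays.

By Cauchy–Schwarz and Lemma A.6, each block has $\mathbb E\sum_tz_t^{-1/2}=\mathbb E\sum_{\text{pools}}\sqrt z\le\sqrt{(2m+2)\ell}$. We use this bound directly for the first two blocks. Every later round has $t>\ell$.

For a fixed $t>\ell$, the position of $t$ in its block is uniform, so $\mathbb Ez_t^{-1/2}\le\sqrt{(2m+2)/\ell}$. Under $\nu_0$ the run is independent of the offset. Given the offset, $a_t$ is independent of the pools of its own block. Hence $a_t$ and $z_t$ are independent, and (8) gives

$$\sum_a\delta_a\le\kappa(\mathbb E_0M+2\ell)\sqrt{\frac{2m+2}{\ell}}+\frac{2\,\mathbb E_0M}L\le\kappa\big(\mathrm{Reg}(\nu_0)+\bar d\big)\Big(\sqrt{\frac{\ln\bar d}{\bar d}}+\frac1L\Big).$$

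Under the hypothesis of the theorem, the right side is at most $2\kappa cK$. The hypothesis also forces $K\ge1/c$. For small $c$ we thus have $K\ge6$ and $\sum_a\delta_a\le(K-2)/4$. Consequently,

$$\frac1{K-2}\sum_a\mathbb E_aN_a\le\frac1{K-2}\sum_a(\mathbb E_0N_a+T\delta_a)\le\frac T2.$$

By Lemma A.5, some $\nu_a$ has regret at least $T/8$. ∎

### A.5 Many unreliable arms

We use the lower bound for unique set disjointness (Kalyanasundaram & Schnitger, 1992; Razborov, 1992). Alice holds $\mathsf x\in\{0,1\}^k$ and Bob holds $\mathsf y\in\{0,1\}^k$. They are promised that at most one index has $\mathsf x_i=\mathsf y_i=1$. There is a universal $c_0>0$ such that, for all large $k$, every public-coin protocol that decides whether such an index exists, with error at most $1/3$ on each input, uses at least $c_0k$ bits in the worst case.

*Proof of Theorem 4.6.* Let $T_0$ be the floor in the statement, and assume $T_0\ge1$. Suppose a learner has regret below $T_0/80$ on all instances with $(k,L)$-corrupt rules. We construct a protocol that uses fewer than $c_0k$ bits.

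*Instance.* The players publicly draw a uniform injection $\iota$ from $[k]$ into the candidates, and let $S$ be its image. They index their bits by arms through $\iota$, with $\mathsf x_a=\mathsf y_a=0$ outside $S$. Set

$$g_a:=(1+\mathsf x_a+\mathsf y_a)/4.$$

A candidate *retires* once it has been pulled more than $L/(2k)$ times. At the end of each block, the rule mixes the pulls of unretired candidates in each pool. All other tags are correct. Each arm of $S$ has at most $L/(2k)$ mixed pulls, so the rule is $(k,L)$-corrupt.

*Simulation.* Both players run the learner for $T_0$ rounds with public randomness. They need to process at most $T_0/\ell$ completed blocks, as follows.

- When an arm of $S$ retires, they exchange its two bits. They then know $g_a$ for every retired arm, and generate the payments of retired arms and of $b$ from public coins.
- For each pull to be mixed, a public coin declares its amount to be $0$, $1$, $\mathsf x_a$ or $\mathsf y_a$, each with probability $1/4$. This amount is $\mathrm{Bernoulli}(g_a)$. For each pool, each player announces the sum of their own contributions. Both now know the total, and they generate the tagged data publicly using Lemma A.7.

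This reproduces the law of the learner's view exactly. Finally, they pick a uniform round $t\le T_0$. If $a_t\in S$, they exchange its two bits and answer "intersecting" when both are one. In all other cases they answer "disjoint".

They never err on disjoint inputs. On intersecting inputs, Lemma A.5 bounds their error by $1/20$.

*Cost of the totals.* By Markov's inequality, the number of pools exceeds $20(2m+2)T_0/\ell$ with probability at most $1/20$. In that case the players abort and answer "disjoint". Otherwise each player's announced sums take at most

$$I:=20(2m+2)\frac{T_0}\ell\lceil\log_2(\ell+1)\rceil\le\kappa ck$$

bits, and the sequence of totals has at most $2^I$ possible values.

*Cost of retirements.* At most $2kT_0/L\le2cK$ candidates retire. Let $A$ be the number of them in $S$. We must bound $A$ even though the learner can use the totals to look for $S$.

Fix the inputs and all public coins except $\iota$, such that the first abort does not occur. Also prescribe a sequence of totals, and run the simulation with these totals, stopping if one is impossible. This is a deterministic procedure. It learns about $\iota$ only by querying an arm when that arm retires, and it makes at most $2cK$ queries.

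For $c\le1/8$, each query hits $S$ with conditional probability at most $k/(K-2-2cK)\le4k/K$. The number $A'$ of hits therefore satisfies

$$\mathbb E\,2^{A'}\le(1+4k/K)^{2cK}\le2^{12ck}.$$

The actual simulation coincides with one of these at most $2^I$ procedures. Markov's inequality and a union bound give

$$\Pr(A>I+12ck+5)\le\tfrac1{32}.$$

The players also abort and answer "disjoint" if this limit would be exceeded.

The protocol errs with probability at most $\frac1{20}+\frac1{20}+\frac1{32}<\frac13$. It uses at most $2I+2(I+12ck+5)+2\le\kappa ck+12$ bits. For small $c$ and large $k_0$ this is below $c_0k$, a contradiction. ∎

### A.6 The minimax rate

*Proof of Corollary 4.7.* For the upper bound, take the better of Theorem 4.3 and Proposition 4.4, and use $\mathrm{Reg}\le T$.

For the lower bound, any additional resources are left unused. Since

$$\Psi\le K\min\{L,\sqrt{\bar d}\}+\min\{s\bar d,\sqrt{KL\bar d}\},$$

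it suffices to treat four terms separately, each truncated at $T$.

1. With no consumption and no payments, the problem contains the Bernoulli bandit with $K-1$ arms. Its minimax regret is at least a constant times $\min\{T,\sqrt{KT}\}$ (Auer et al., 2002, Theorem 5.1 and its proof). If $\bar d<9$, all other terms are $O(K)$, and we are done because $\min\{T,K\}\le\sqrt{KT}$. Assume now that $\bar d\ge9$.

2. In the family of Section A.3, let every delay equal $\bar d$. Consider two instances that differ only in which of two candidates has $g_a=3/4$. Their first $\min\{T,\bar d\}$ actions have the same law. By Lemma A.5, one of them has regret at least $\min\{T,\bar d\}/8$.

3. Let $\beta:=cK\min\{L,\sqrt{\bar d/\ln\bar d}\}$. If $\beta\le2\bar d$, item 2 covers this term. Otherwise Theorem 4.5 gives regret at least $\min\{\beta/2,T/8\}$.

4. Let $k:=\lfloor\min\{s,K-2,\sqrt{KL/\bar d}\}\rfloor$. Then $\min\{s\bar d,\sqrt{KL\bar d}\}\le(k+2)\bar d$. If $k<k_0$, item 2 covers this term. Otherwise $KL/k\ge k\bar d$, and Theorem 4.6 gives regret at least $\frac1{80}\lfloor\min\{T,ck\bar d/\ln^2\bar d\}\rfloor$. If this floor is zero, item 2 again suffices. ∎

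## B Related Works

**Replenishable resources.** The physical model and the liquidity accounting are due to Anonymous (2026), building on Badanidiyuru et al. (2018), Kumar & Kleinberg (2022) and Bernasconi et al. (2023). All of these works assume that each observation is matched to the correct action.

**Tagged and anonymous delays.** The two ends of our range have familiar counterparts in unconstrained stochastic bandits. Lancewicki et al. (2021) obtain an additive delay cost without a factor $K$ when feedback is correctly labeled. Pike-Burke et al. (2018) obtain $\widetilde O(\sqrt{KT}+K\bar d)$ with no labels, and their bridge periods are a precursor of our pads. Cesa-Bianchi et al. (2018) study anonymous feedback with adversarial losses. In each case the learner knows which kind of feedback it receives. Our subject is labels of unknown reliability.

**Corruption and verification.** Lykouris et al. (2018) and Gupta et al. (2019) consider corruptions chosen before the action. Bogunovic et al. (2021) and He et al. (2022) study linear bandits in which the adversary sees the action, as ours does. There the cost is linear in the corruption level, and an unknown level can force linear regret. Wang et al. (2026) combine corruption with knapsack constraints. Shi (2026) and Ghasemi & Crowley (2026) give the learner some externally verified observations. Our learner has no such oracle, and improves on the linear cost by using the fact that totals cannot be falsified.

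**Techniques.** Estimator (3) is the CountSketch of Charikar et al. (2002), applied to the errors in the claims, with paired windows supplying the signs. Its $\ell_1$ analysis follows Cormode & Muthukrishnan (2005). Esfandiari et al. (2022) also recover individual means from differences of group totals. Letting an untrusted prediction affect precision but not validity is the principle of Angelopoulos et al. (2023). Design (1) follows policy elimination (Dudík et al., 2011) and balanced exploration (Badanidiyuru et al., 2018). Hiding contributions in a shuffled binomial total comes from the shuffle model of privacy (Cheu et al., 2019). The use of disjointness to show that a largest coordinate is hard to find goes back to Alon et al. (1999).
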